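# Sparsity Patterns That Guarantee Fritz John Multipliers for Generalized Subconvexlike Vector Optimization in Linear Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study set-valued vector optimization in real linear spaces with arbitrarily many scalar equality constraints, of which each admissible variation affects finitely many. The cones of the objective and of the inequality constraint have nonempty algebraic interior, but no interior-point condition is imposed on the equalities. A multigraph records which equalities interact. We prove that all generalized subconvexlike problems with a given multigraph obey the Fritz John rule if and only if the multigraph has no *cascade*: an infinite sequence of disjoint connected vertex sets with infinitely many edges between any two consecutive sets. If there is a cascade, the rule fails for a scalar linear program. If there is none, and the inequality constraint has a Slater point, weak minimizers are characterized by a well-ordered sequence of multipliers.

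**Key words:** Alternative theorems, generalized subconvexlikeness, Lagrangian multipliers, real linear spaces, infinite graphs.

## 1. Introduction

Multiplier rules for set-valued problems have been proved under steadily weaker hypotheses. Corley [1] treated convex maps, and Li [2] subconvexlike maps. Huang and Li [3] considered generalized subconvexlike maps in linear spaces without topology. They admitted an equality constraint \(0\in H(x)\), assuming that \(0\) is an algebraic interior point of the range of \(H\). Later work uses vector closures [4], cores and intrinsic cores [5, 6], or closedness criteria [7].

For finitely many equalities, the Fritz John rule needs no such assumption. For infinitely many it can fail, because a proper convex cone need not lie in a half-space [8]. The same difficulty arises in infinite-horizon planning. Malinvaud [9] obtained efficiency prices under a non-tightness assumption, and McFadden [10] showed that they may not exist without it. Romeijn and Smith [11] obtained shadow prices for infinite linear programs under a regularity condition.

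We determine exactly when the structure of the constraints makes an interior-point assumption unnecessary for the Fritz John rule. We assume generalized subconvexlikeness, ordering cones with nonempty algebraic interior, and that each variation affects finitely many equalities. The structure is then a multigraph of arbitrary cardinality, and there is a single obstruction, the cascade. In the language of minors, this is a ray in which every edge has infinite multiplicity.

The rule therefore holds for finite-horizon scenario trees with convex stages and any number of scenarios. It holds for infinite-horizon polyhedral models with boundedly many goods per period. On an infinite binary event tree with polyhedral stages, it holds with one good per node and can fail with two. The result concerns all problems with a given pattern; an individual problem may have multipliers despite a cascade.

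The proof combines finite-dimensional separation with Halin's theorems on rays [12]. The counterexample adapts the classical lexicographic cone. The iteration of multipliers is the facial reduction of Borwein and Wolkowicz [13], continued transfinitely. Tanigawa [14] related facial reduction to graph structure for finite semidefinite completion problems. We know of no earlier classification of infinite patterns.

Section 2 contains the definitions and tools. Section 3 proves the alternative theorem, and Sections 4 and 5 apply it.

## 2. Notations and Preliminaries

All linear spaces are real, and \(V^*\) is the algebraic dual of \(V\). For \(B\subset V\), let \(\operatorname{cor}B\) be its algebraic interior, let \(\operatorname{cone}B=\{\lambda b:\lambda\ge0,\ b\in B\}\), and let \(\operatorname{pos}B\) be the set of its finite nonnegative combinations. The dual cone of a convex cone \(C\) is \(C^*\).

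We call \(C\) **dense** if every \(p\in C^*\) vanishes on \(C\). This does not depend on the ambient space. Linear images of dense cones are dense, and a finite-dimensional dense cone is a subspace.

Let \(W=\mathbb R^{(I)}\) be the space of finitely supported vectors on a nonempty set \(I\), with unit vectors \(e_i\). Thus \(W^*=\mathbb R^I\). For \(Q\subset I\), let \(W_Q\) consist of the vectors supported in \(Q\), and let \(\pi_Q\) be the coordinate projection onto \(W_Q\).

Graphs have no loops but may have parallel edges. The subgraph of \(\Gamma\) induced by \(Q\) is \(\Gamma[Q]\). A vertex set is *connected* if it is nonempty and induces a connected subgraph. A *ray* is a one-way infinite path. A graph is *locally finite* if each vertex meets finitely many edges.

**Definition 2.1** Let \(\Gamma\) be a graph on \(I\). A convex cone \(C\subset W\) **has pattern \(\Gamma\)** if \(C=\operatorname{pos}\mathcal A\) for a set \(\mathcal A\) with the following property. For \(i\ne j\), the set \(\{a\in\mathcal A:a_ia_j\ne0\}\) is empty if no edge joins \(i\) and \(j\), and is finite if only finitely many edges do.

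We call the members of \(\mathcal A\) *generators*. We always discard zero generators and scale those with one-point support to \(\pm e_i\). The support of a generator is a clique, and \(\pi_QC\) has pattern \(\Gamma[Q]\).

Patterns arise as follows. Let \(C=\sum_jC_j\), where each \(C_j\subset W_{I_j}\) is a convex cone and \(I_j\) is finite. One may think of \(j\) as a stage or a producer that enters only the constraints in \(I_j\). For each \(j\), join every two points of \(I_j\) by one edge if \(C_j\) is polyhedral, and by infinitely many edges otherwise. Then \(C\) has this pattern. Slack variables add no edges, so scalar inequalities are covered as well.

**Definition 2.2** A **cascade** is an infinite sequence \(A_1,A_2,\dots\) of pairwise disjoint connected vertex sets such that, for every \(k\), infinitely many edges join \(A_k\) to \(A_{k+1}\).

A *block* is a maximal connected set that induces a subgraph without a cutvertex. We call it *finite* if it spans finitely many edges. Each edge lies in exactly one block, and each cycle or clique lies in a block. Blocks and cutvertices form a forest under incidence. In a connected graph, each component of the complement of a block has exactly one neighbour in that block. For these facts, Menger's theorem and König's lemma, see [15].

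We also use the following results.

**(T1)** [16] A convex set with nonempty algebraic interior can be separated from any disjoint nonempty convex set by a nonzero linear functional.

**(T2)** (M. Riesz's extension theorem.) Let \(U_0\) be a subspace of \(U\), and let \(C\subset U\) be a convex cone with \(U=U_0-C\). Every linear functional on \(U_0\) that is nonnegative on \(C\cap U_0\) has an extension to \(U\) that is nonnegative on \(C\).

**(T3)** [17, Theorem 20.2] In finite dimension, if a nonempty polyhedron misses the relative interior of a nonempty convex set \(T\), then some hyperplane separates the two sets and does not contain \(T\).

**(T4)** (Halin [12]; see [15, Section 8.2].) A graph with \(d\) disjoint rays for every \(d\) has infinitely many disjoint rays. Suppose that a graph has infinitely many disjoint rays and that no finite set separates tails of two of them. Then it contains a subdivided hexagonal quarter grid. In particular, it contains disjoint rays \(R_1,R_2,\dots\) and infinitely many \(R_k\)–\(R_{k+1}\) paths for each \(k\), where all these paths are disjoint and meet the rays only in their ends.

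The last configuration gives a cascade: add to \(R_k\) the inner vertices of its paths to \(R_{k+1}\).

**Lemma 2.1** Let \(C\subset W\) be a convex cone and \(Q\subset I\). Assume that \(\pi_{I\setminus Q}C\) is a subspace. Then:

(i) every linear functional on \(W_Q\) that is nonnegative on \(C\cap W_Q\) extends to a member of \(C^*\);

(ii) if \(C\cap W_Q\) is a subspace, so is \(C\).

**Proof.** For each \(u\in W_Q+\operatorname{span}C\) there is \(c'\in C\) with \(u+c'\in W_Q\). So (T2), followed by an arbitrary linear extension to \(W\), gives (i). For (ii), take \(u\in C\). Then \(-(u+c')\in C\), and hence \(-u\in C\). ∎

**Lemma 2.2** Let \(\Delta\) be a connected graph with infinitely many edges and no cutvertex, and let \(s\ne t\) be vertices. Then there are disjoint connected sets \(A\ni s\) and \(A'\ni t\) joined by infinitely many edges.

**Proof.** Two disjoint connected subsets of a connected set can be enlarged to a partition of it into two connected sets, by taking a maximal enlargement. We use this twice.

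*First case.* Some vertex \(u\) meets infinitely many edges. If \(u\in\{s,t\}\), take \(\{u\}\) and its complement. Otherwise Menger's theorem gives an \(s\)–\(t\) path through \(u\). Delete \(u\) from it, and enlarge the two pieces to a partition of \(\Delta-u\) into connected sets. Infinitely many edges join \(u\) to one part. Add \(u\) to the other.

*Second case.* \(\Delta\) is locally finite. We construct increasing finite connected sets \(A_n\ni s\) and \(A_n'\ni t\), disjoint and joined by at least \(n\) edges. We also require that some infinite component \(R\) of the complement of \(A_n\cup A_n'\) has neighbours in both sets. Since there is no cutvertex, we can start with \(\{s\}\) and \(\{t\}\).

Choose a finite connected \(X\subset R\) containing all vertices of \(R\) adjacent to \(A_n\cup A_n'\). Let \(R'\) be an infinite component of \(R\setminus X\), and let \(N\subset X\) be its set of neighbours. In \(\Delta[A_n\cup A_n'\cup R]\), contract \(A_n\) and \(A_n'\) to vertices \(a\) and \(a'\).

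No single vertex separates \(\{a,a'\}\) from \(N\). Neither \(a\) nor \(a'\) does, since both are adjacent to the connected set \(R\). A vertex of \(R\) that did would be a cutvertex of \(\Delta\). So there are two disjoint paths from \(\{a,a'\}\) to \(N\). Stopped at their first vertices in \(N\), they avoid \(R'\).

Add these paths to \(A_n\) and \(A_n'\). Enlarge the resulting sets to a partition \(A_{n+1},A_{n+1}'\) of their union with \(X\) into connected sets. Both parts meet the connected set \(X\), so a new edge joins them. The component \(R'\) has neighbours in both. Finally, take unions over \(n\). ∎

## 3. The Alternative Theorem

**Theorem 3.1** For a graph \(\Gamma\) on \(I\), the following are equivalent:

(i) \(\Gamma\) has no cascade;

(ii) for every convex cone \(C\) with pattern \(\Gamma\), either \(C\) is a subspace, or some \(p\in C^*\) is positive at a point of \(C\);

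(iii) every convex cone \(C\ne W\) with pattern \(\Gamma\) satisfies \(C^*\ne\{0\}\).

The two alternatives in (ii) exclude each other. For finitely many generators, (ii) is Stiemke's classical theorem.

Call a graph **singular** if (ii) fails for it, that is, if some dense cone with this pattern is not a subspace. Call \(Q\subset I\) singular if \(\Gamma[Q]\) is. Singular sets are infinite, and their supersets are singular.

**Lemma 3.1** Let \(\Gamma\) be singular and \(Q\subset I\).

(i) If \(Q\) is finite, some component of \(I\setminus Q\) is singular.

(ii) If every component of \(I\setminus Q\) has at most one neighbour in \(Q\), then \(Q\) or one of these components is singular.

**Proof.** Let \(C\) be a dense cone with pattern \(\Gamma\) that is not a subspace. Assume that no component \(B\) of \(I\setminus Q\) is singular. Then each \(\pi_BC\) is a subspace. The support of a generator meets at most one \(B\), so \(\pi_{I\setminus Q}C=\sum_B\pi_BC\) is a subspace too. By Lemma 2.1, \(C\cap W_Q\) is dense and is not a subspace. This is impossible for finite \(Q\), which proves (i).

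For (ii), write \(c\in C\cap W_Q\) as a nonnegative combination of generators. Let \(c_B\) be the sum of the terms whose supports meet \(B\). Then \(\pi_Bc_B=0\), so \(c_B\) is supported on at most one point. Hence \(C\cap W_Q\) is generated by the generators supported in \(Q\) together with some vectors \(\pm e_i\). It has pattern \(\Gamma[Q]\), so \(Q\) is singular. ∎

**Lemma 3.2** Let every block of \(\Gamma\) be finite, and let \(C\) have pattern \(\Gamma\). Then some \(p\in C^*\) is positive at every generator \(a\) with \(-a\notin C\). In particular, \(\Gamma\) is not singular.

**Proof.** For each finite \(\mathcal A_0\subset\mathcal A\), Farkas' lemma and summation give a functional that is nonnegative on \(\mathcal A_0\) and positive at all \(a\in\mathcal A_0\) with \(-a\notin C\). Record its signs on \(\mathcal B=\mathcal A\cup\{e_i:i\in I\}\).

This net of sign vectors has a cluster point \(\sigma\) in the compact space \(\{-1,0,1\}^{\mathcal B}\). We have \(\sigma\ge0\) on \(\mathcal A\), and \(\sigma(a)=1\) for generators with \(-a\notin C\). On each finite subset of \(\mathcal B\), \(\sigma\) is the sign vector of some functional.

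Each block \(L\) supports finitely many members of \(\mathcal B\). Choose \(p^L\in\mathbb R^L\) having the signs \(\sigma\) on them. At a common vertex of two blocks, the two values have the same sign. Root each tree of the block forest at a block. Working outwards, multiply each \(p^L\) by a positive number so that the values agree at cutvertices. The resulting \(p\in\mathbb R^I\) has the signs \(\sigma\) on \(\mathcal A\), because every generator is supported in a block. ∎

**Lemma 3.3** Let \(\Gamma\) be connected and locally finite, and assume that for some integer \(d\) it has no \(d+1\) disjoint rays. Then \(\Gamma\) is not singular.

**Proof.** Let \(C\) be dense with pattern \(\Gamma\). Each vertex lies in the supports of finitely many generators, and \(I\) is countable. If there are finitely many generators, \(C\) is a subspace. Otherwise list them as \(a_1,a_2,\dots\), and put
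\[
U_m=\operatorname{span}\{a_1,\dots,a_m\},\qquad U=\bigcup_mU_m,\qquad \theta_m=a_1+\dots+a_m,
\]
\[
\Phi_m=\{c\in C:\lambda\theta_m-c\in C\text{ for some }\lambda>0\}.
\]
The \(\Phi_m\) are increasing faces of \(C\), and \(C\cap U_m\subset\Phi_m\).

*Step 1: small cuts.* Fix \(N\), and let \(X\) be the union of the supports of \(a_1,\dots,a_N\). There is a set \(S\) of at most \(d\) vertices such that \(X\) meets only finite components of \(I\setminus S\). Otherwise Menger's theorem would give, for each \(r\), \(d+1\) disjoint paths from \(X\) to the vertices at distance at least \(r\) from \(X\). König's lemma would then give \(d+1\) disjoint rays.

Let \(R\) be the union of the components meeting \(X\). Let \(P_N\) be the polyhedral cone generated by the generators supported in the finite set \(R\cup S\). All other generators vanish on \(R\). Put \(T_N=C\cap W_S\), a cone of dimension at most \(d\), and \(T_N^m=T_N\cap\Phi_m\).

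Let \(m\le N\) and \(c\in C\cap U_m\). Write \(c=c'+t\), where \(c'\in P_N\) and \(t\) is a nonnegative combination of the other generators. Then \(t\) is supported in \(R\cup S\) and vanishes on \(R\). Also \(t\in\Phi_m\), since \(\Phi_m\) is a face. Thus
\[
C\cap U_m\subset P_N+T_N^m\qquad(m\le N). \tag{1}
\]

*Step 2: stabilization.* There is \(n\) such that
\[
\text{for each }m\ge n\text{ there is }N\ge m\text{ with }T_N^m=T_N^n. \tag{2}
\]
Otherwise we find \(n_0<\dots<n_{d+1}\) with \(T_N^{n_k}\ne T_N^{n_{k+1}}\) for all \(N\ge n_{k+1}\). For \(N=n_{d+1}\), this gives \(d+2\) strictly increasing faces of \(T_N\). Their dimensions increase strictly, which is impossible.

*Step 3: one direction closes all sections.* Put
\[
\widehat C=\{v\in U:v+\varepsilon\theta_n\in C\text{ for all }\varepsilon>0\}.
\]
This is a convex cone containing \(C\). We claim that
\[
\widehat C\cap U_m=\operatorname{cl}(C\cap U_m)\qquad(m\ge n), \tag{3}
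\]
where closures are taken in finite dimension. The inclusion \(\subset\) is clear.

Let \(v\) belong to the right side. Choose \(N\) by (2), put \(T=T_N^n\), and take \(\tau\) in the relative interior of \(T\). By (1), \(v\in\operatorname{cl}(P_N+T)\).

Assume that \(v+\delta\tau\notin P_N+T\) for some \(\delta>0\). By (T3), there are a functional \(\ell\) and a number \(\alpha\) with
\[
\ell(v+\delta\tau-P_N)\le\alpha\le\ell(T),
\]
where \(\ell\) is not identically \(\alpha\) on \(T\). Then \(\alpha\le0\), and \(\ell\) is nonnegative on \(P_N\) and \(T\), hence at \(v\). So \(\alpha=\ell(\tau)=0\). Thus \(\ell\) vanishes on \(T\), a contradiction.

Therefore \(v+\delta\tau\in C\) for all \(\delta>0\). Since \(\tau\in\Phi_n\), we get \(v\in\widehat C\).

*Step 4: separation.* This step is a standard argument in countable dimension; compare [8]. Assume that \(v\in U_m\setminus\widehat C\) for some \(m\ge n\). By (3), \(v\) has a compact convex neighbourhood \(K_m\) in \(U_m\) that misses \(\widehat C\). Adding a small closed ball of \(U_{m+1}\) gives such a neighbourhood \(K_{m+1}\supset K_m\) in \(U_{m+1}\), and so on.

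The union of these sets is convex, misses \(\widehat C\), and has nonempty algebraic interior in \(U\). By (T1), some nonzero functional on \(U=\operatorname{span}C\) is nonnegative on \(C\). This contradicts density.

Hence \(\widehat C=U\). In particular \(-\theta_n+\frac12\theta_n\in C\), so \(-\theta_n\in C\). It follows that \(C=\widehat C=U\). ∎

**Proof of Theorem 3.1.** (i)⇒(ii). Assume that \(\Gamma\) is singular and has no cascade.

A *rooted set* is a pair \((B,s)\) with \(B\) connected and singular and \(s\in B\). Rooted sets exist by Lemma 3.1(i) with \(Q=\emptyset\). A *move* from \((B,s)\) consists of pairwise disjoint connected sets \(A,A',B'\subset B\) such that:

- \(s\in A\), and infinitely many edges join \(A\) to \(A'\);
- \(B'\) is singular and contains a neighbour \(s'\) of \(A'\).

If every rooted set had a move, we could continue from \((B',s')\) indefinitely. The successive moves would give the cascade \(A_1,\ A_1'\cup A_2,\ A_2'\cup A_3,\dots\). So some rooted set \((B,s)\) has no move. From now on we work in \(\Gamma[B]\).

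*Step 1: reduction to a block.* Let \(Q\) consist of the vertices reachable from \(s\) by paths whose edges all lie in finite blocks. Every finite block meeting \(Q\) is contained in \(Q\). Since each cycle lies in one block, all blocks of \(\Gamma[Q]\) are finite, and each component of \(B\setminus Q\) has exactly one neighbour in \(Q\). By Lemmas 3.1(ii) and 3.2, some such component \(E\) is singular.

Let \(z\) be the neighbour of \(E\), and let \(L\) be the block containing some edge from \(z\) to \(E\). Then \(L\subset E\cup\{z\}\). As \(L\not\subset Q\), it spans infinitely many edges.

Each component \(E'\) of \(E\setminus L\) has exactly one neighbour \(t\) in \(L\), and \(t\ne z\) because \(E\) is connected. Lemma 2.2 gives sets \(A\ni z\) and \(A'\ni t\) in \(L\). If \(E'\) were singular, \((A\cup Q,A',E')\) would be a move from \((B,s)\). So no \(E'\) is singular.

Lemma 3.1(ii), applied in \(E\cup\{z\}\), now shows that \(L\) is singular. Moreover \((L,z)\) has no move, since adding \(Q\) to its first set would give a move from \((B,s)\).

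*Step 2: finite sets cut off only finite parts of \(L\).* Let \(S\subset L\) be finite and connected, with \(z\in S\). By Lemma 3.1(i), \(L\setminus S\) has a singular component \(B'\). The set \(L\setminus B'\) is connected. We claim that it spans finitely many edges.

Assume not. Add to \(\Gamma[L\setminus B']\) a new vertex \(t\), joined by one edge to each neighbour of \(B'\) in \(S\). Deleting \(t\) leaves this graph connected. So does deleting any other vertex, because \(L\) is a block. Lemma 2.2 gives sets \(A\ni z\) and \(A''\ni t\).

The vertex \(t\) has finite degree. Hence \(A''\setminus\{t\}\) has finitely many components, each adjacent to \(B'\), and one of them, \(A'\), is joined to \(A\) by infinitely many edges. Then \((A,A',B')\) is a move from \((L,z)\), a contradiction.

Every finite subset of \(L\) lies in such an \(S\). Consequently:

(a) any two vertices of \(L\) are joined by only finitely many edges;

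(b) after finitely many vertices are deleted from \(L\), one component contains all but finitely many of those remaining.

*Step 3: finding a cascade.* Let \(S_\infty\) be the set of vertices of infinite degree in \(\Gamma[L]\). By (a) and (b), any two of them are joined by a path with nonempty interior whose inner vertices avoid any prescribed finite set.

Assume that \(S_\infty\) is infinite. At stage \(n\), choose an unused \(v_n\in S_\infty\). Then, for each \(k<n\) in turn, choose such a \(v_k\)–\(v_{k+1}\) path with unused inner vertices. Let \(A_k\) consist of \(v_k\) and the inner vertices of all the chosen \(v_k\)–\(v_{k+1}\) paths. These sets form a cascade. So \(S_\infty\) is finite.

By Lemma 3.1(i), \(L\setminus S_\infty\) has a singular component, and this component is locally finite. By Lemma 3.3, it has \(d\) disjoint rays for every \(d\). By (b), no finite set separates tails of two rays in \(\Gamma[L]\). Now (T4) gives a cascade, a contradiction.

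(ii)⇒(iii). A proper subspace has a nonzero annihilator. Any other cone has a nonzero member of \(C^*\) by (ii).

(iii)⇒(i). Let \((A_k)\) be a cascade. For each \(k\), choose distinct edges \(i_{kn}j_{kn}\), \(n\ge1\), with \(i_{kn}\in A_k\) and \(j_{kn}\in A_{k+1}\). Let \(C\) be generated by
\[
\begin{aligned}
&e_i\quad(i\in I),\qquad -e_i\quad\Bigl(i\notin\bigcup_kA_k\Bigr),\\
&\pm(e_i-e_j)\quad(i,j\text{ adjacent in the same }A_k),\\
&e_{j_{kn}}-n\,e_{i_{kn}}\quad(k,n\ge1).
\end{aligned}\tag{4}
\]
This cone has pattern \(\Gamma\). Any \(p\in C^*\) vanishes outside \(\bigcup_kA_k\) and takes a constant value \(r_k\ge0\) on \(A_k\). Since \(r_{k+1}\ge nr_k\) for all \(n\), we get \(p=0\).

For every generator \(w\), the sequence \(\bigl(\sum_{i\in A_k}w_i\bigr)_k\) is zero or has a positive last nonzero term. This property passes to all of \(C\). Thus \(-e_i\notin C\) for \(i\in A_1\), and (iii) fails. ∎

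**Example 3.1** The following graphs have no cascade.

(i) Graphs without rays, whatever their multiplicities, because a cascade contains a ray. This covers finite-horizon scenario trees with arbitrary branching, finitely many goods at each node, and convex stages that each involve a node and finitely many of its successors. If every edge has infinite multiplicity, the absence of rays is also necessary.

(ii) Locally finite graphs without infinitely many disjoint rays, because each \(A_k\) would contain a ray. This covers polyhedral stages linking consecutive periods, with boundedly many goods per period.

(iii) Graphs with finite blocks, because all edges between two disjoint connected sets lie in one block. This covers the infinite binary event tree with one good per node and, at each node, a polyhedral stage involving that node and its two successors.

With two goods per node, the last model has a cascade. Take a branch \(v_1,v_2,\dots\), and let \(R_k\) be a branch starting at the other successor of \(v_k\). Let \(A_k\) consist of good 2 on \(\{v_k\}\cup R_k\) and good 1 on \(\{v_{k+1}\}\cup R_{k+1}\).

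**Corollary 3.1** Let \(I\) be a set of goods. Let \(\Pi_j\subset W_{I_j}\) be convex production sets, with \(I_j\) finite, and let \(u_j\in\Pi_j\). Assume that:

(i) no change of finitely many \(u_j\) within their sets changes total output by a nonzero nonnegative vector;

(ii) the graph built from the cones \(\operatorname{cone}(u_j-\Pi_j)\) as in Section 2 has no cascade.

Then there is a nonzero \(p\in\mathbb R_+^I\) such that each \(u_j\) maximizes \(p\) on \(\Pi_j\).

**Proof.** By (i) and convexity, the cone \(\mathbb R_+^{(I)}+\sum_j\operatorname{cone}(u_j-\Pi_j)\) contains no \(-e_i\). Apply Theorem 3.1(iii). ∎

## 4. Optimality Conditions

Let \(Y\ne\{0\}\) and \(Z\) be linear spaces, with pointed convex cones \(Y_+\) and \(Z_+\) having nonempty algebraic interior. We allow \(Z=\{0\}\). Let \(F,G,H\) map a nonempty set \(D\) to nonempty subsets of \(Y,Z,W\), respectively. Consider
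\[
(P)\qquad\min F(x)\quad\text{subject to}\quad G(x)\cap(-Z_+)\ne\emptyset,\quad 0\in H(x),\quad x\in D.
\]
Let \(K\) be its feasible set, and put \(\mathcal I=\bigcup_{x\in D}F(x)\times G(x)\times H(x)\).

**Definition 4.1** Let \(x_0\in K\) and \(y_0\in F(x_0)\). The pair \((x_0,y_0)\) is a **weak minimizer** if \((y_0-F(K))\cap\operatorname{cor}Y_+=\emptyset\). Problem \((P)\) is **generalized subconvexlike at \(y_0\)** if
\[
\Omega=\operatorname{cone}\bigl(\mathcal I-(y_0,0,0)\bigr)+\operatorname{cor}Y_+\times\operatorname{cor}Z_+\times\{0\}
\]
is convex. It **has pattern \(\Gamma\)** if \(\operatorname{pos}H(D)\) does.

This is the convexity notion of [3], except that the equality space carries the cone \(\{0\}\). No sparsity is required of \(F\) or \(G\). In infinite-horizon models, \(D\) consists of the programs that differ from \(x_0\) in finitely many stages.

**Lemma 4.1** Let \((x_0,y_0)\) be a weak minimizer, and let \((P)\) be generalized subconvexlike at \(y_0\). Put \(C=\operatorname{pos}H(D)\) and \(W_0=C\cap(-C)\). Then there is \((y^*,z^*,w^*)\in Y_+^*\times Z_+^*\times W^*\), with \((y^*,z^*)\ne0\), such that
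\[
\langle y-y_0,y^*\rangle+\langle z,z^*\rangle+\langle w,w^*\rangle\ge0 \tag{5}
\]
for all \((y,z,w)\in\mathcal I\) with \(w\in W_0\).

**Proof.** The projection of \(\Omega\) to \(W\) is \(\operatorname{cone}H(D)\). It is convex, so it equals \(C\). Weak minimality and \(0\notin\operatorname{cor}Y_+\) give \(0\notin\Omega\).

Let \(\Omega_0=\Omega\cap(Y\times Z\times W_0)\), and take \(u\in\operatorname{cor}Y_+\times\operatorname{cor}Z_+\times\{0\}\). Given \((y,z,w)\) with \(w\in W_0\), choose \((y',z',w)\in\operatorname{cone}(\mathcal I-(y_0,0,0))\). For small \(\varepsilon\ge0\),
\[
u+\varepsilon(y,z,w)=\varepsilon(y',z',w)+\bigl(u+\varepsilon(y-y',z-z',0)\bigr)\in\Omega_0.
\]
So \(u\) is an algebraic interior point of \(\Omega_0\) in \(Y\times Z\times W_0\).

By (T1), some functional \((y^*,z^*,w^*)\) is nonnegative on \(\Omega_0\) and positive at \(u\). Hence \((y^*,z^*)\ne0\). Adding \(\varepsilon u\) and letting \(\varepsilon\downarrow0\) gives (5), as well as \(y^*\in Y_+^*\) and \(z^*\in Z_+^*\). Extend \(w^*\) linearly to \(W\). ∎

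A **Fritz John multiplier** is a nonzero \((y^*,z^*,w^*)\in Y_+^*\times Z_+^*\times W^*\) satisfying (5) on all of \(\mathcal I\).

**Theorem 4.1** For a graph \(\Gamma\), the following are equivalent:

(i) \(\Gamma\) has no cascade;

(ii) whenever \((P)\) has pattern \(\Gamma\), has a weak minimizer \((x_0,y_0)\), and is generalized subconvexlike at \(y_0\), a Fritz John multiplier exists;

(iii) statement (ii) holds for scalar linear programs, that is, for \(Y=\mathbb R\), \(Z=\{0\}\), \(D=\mathbb R_+^{(J)}\) with \(J\) arbitrary, and linear \(F,H\).

Under (i), the multiplier can be chosen so that \((y^*,z^*)\ne0\) or \(w^*\) is not identically zero on \(H(D)\).

**Proof.** Assume (i), and let \(C=\operatorname{pos}H(D)\). If \(C\) is a subspace, then \(H(D)\subset W_0\), and Lemma 4.1 gives the multiplier. Otherwise take \((0,0,p)\), with \(p\) from Theorem 3.1(ii). This proves (ii) and the last assertion. Clearly (ii) implies (iii).

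Now let \(\Gamma\) have a cascade. Take the set \(\mathcal A\) of generators in (4), its cone \(C\), and \(i\in A_1\). For \(t\ge0\) and \(x\in\mathbb R_+^{(\mathcal A)}\), put
\[
F(t,x)=-t,\qquad H(t,x)=te_i+\sum_{a\in\mathcal A}x_aa. \tag{6}
\]
Then \(H(D)=C\). Since \(-e_i\notin C\), every feasible point has \(t=0\), so the origin is optimal. Inequality (5) with \(t=0\) gives \(w^*\in C^*=\{0\}\). With \(t=1\) it then gives \(y^*=0\). Thus (iii) fails. ∎

A Fritz John multiplier may have \(y^*=0\). To obtain a condition that is also sufficient, we iterate.

**Definition 4.2** A family \((p_\alpha)_{\alpha<\kappa}\) in \(W^*\), indexed by an ordinal, is a **reducing sequence** for a convex cone \(C\) if each \(p_\alpha\) is nonnegative on
\[
C_\alpha=\{c\in C:\langle c,p_\beta\rangle=0\text{ for all }\beta<\alpha\}.
\]
It is **complete** if \(C_\kappa\) is a subspace.

For \(C=\operatorname{pos}H(D)\), the first condition says that for each \(w\in H(D)\), the first nonzero number \(\langle w,p_\alpha\rangle\), if there is one, is positive.

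If \(C\) has pattern \(\Gamma\), so does each \(C_\alpha\). Indeed, write \(c\in C_\alpha\) as a combination of generators with positive coefficients. Induction on \(\beta<\alpha\) shows that \(p_\beta\) vanishes on each of these generators.

**Theorem 4.2** Let \(x_0\in K\) and \(y_0\in F(x_0)\). Assume that:

(i) \((P)\) has a pattern without a cascade;

(ii) \((P)\) is generalized subconvexlike at \(y_0\);

(iii) some \(x'\in D\) satisfies \(0\in H(x')\) and \(G(x')\cap(-\operatorname{cor}Z_+)\ne\emptyset\).

Then \((x_0,y_0)\) is a weak minimizer if and only if there are a reducing sequence \((p_\alpha)_{\alpha<\kappa}\) for \(\operatorname{pos}H(D)\) and a triple \((y^*,z^*,w^*)\in Y_+^*\times Z_+^*\times W^*\), with \(y^*\ne0\), such that (5) holds for all \((y,z,w)\in\mathcal I\) with \(w\in\bigcap_{\alpha<\kappa}\ker p_\alpha\).

**Proof.** Let \((x_0,y_0)\) be a weak minimizer, and put \(C=\operatorname{pos}H(D)\). As long as \(C_\alpha\) is not a subspace, Theorem 3.1 gives \(p_\alpha\in C_\alpha^*\) with \(C_{\alpha+1}\ne C_\alpha\). The recursion must stop, and it yields a complete sequence.

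For any complete sequence, \(C_\kappa\subset W_0\), so Lemma 4.1 supplies the triple. If \(y^*=0\), then \(z^*\ne0\), and (5) fails at \(x'\) with \(w=0\) and \(z\in-\operatorname{cor}Z_+\). Hence \(y^*\ne0\).

Conversely, let \(x\in K\) and \(y\in F(x)\). Apply (5) with \(w=0\) and \(z\in G(x)\cap(-Z_+)\). It gives \(\langle y-y_0,y^*\rangle\ge0\). Since \(y^*\) is positive on \(\operatorname{cor}Y_+\), we have \(y_0-y\notin\operatorname{cor}Y_+\). ∎

No further pattern can be admitted in (i). In problem (6), every reducing sequence consists of zeros, and no triple exists.

## 5. Lagrangian Multipliers

Given a reducing sequence for \(\operatorname{pos}H(D)\), put \(N=\bigcap_\alpha\ker p_\alpha\). For linear operators \(T:Z\to Y\) and \(M:W\to Y\) with \(T(Z_+)\subset Y_+\), consider the reduced Lagrangian problem
\[
(UP)\qquad\min_{x\in D}\ L(x),\qquad L(x)=F(x)+T(G(x))+M(H(x)\cap N).
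\]
Here \(L(x)\) is empty if \(H(x)\) misses \(N\). A pair \((x_0,y_0)\) is a weak minimizer of \((UP)\) if \(y_0\in L(x_0)\) and \((y_0-L(D))\cap\operatorname{cor}Y_+=\emptyset\).

**Theorem 5.1** Under the assumptions of Theorem 4.2, \((x_0,y_0)\) is a weak minimizer of \((P)\) if and only if it is a weak minimizer of \((UP)\) for some reducing sequence and some such pair \((T,M)\) with \(0\in T(G(x_0))\).

**Proof.** For necessity we use the rank-one construction of [3]. Take the multipliers of Theorem 4.2 and \(e\in\operatorname{cor}Y_+\) with \(\langle e,y^*\rangle=1\). Put \(Tz=\langle z,z^*\rangle e\) and \(Mw=\langle w,w^*\rangle e\).

For \(z_0\in G(x_0)\cap(-Z_+)\), inequality (5) at \((y_0,z_0,0)\) gives \(\langle z_0,z^*\rangle=0\). Thus \(Tz_0=0\) and \(y_0\in L(x_0)\). By (5), \(\langle v-y_0,y^*\rangle\ge0\) for every \(v\in L(D)\), which gives weak minimality.

Conversely, assume that \(x\in K\), \(y\in F(x)\) and \(y_0-y\in\operatorname{cor}Y_+\). For \(z\in G(x)\cap(-Z_+)\), we have \(y+Tz\in L(x)\) and \(y_0-y-Tz\in\operatorname{cor}Y_+\). So \((x_0,y_0)\) is not a weak minimizer of \((UP)\). ∎

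For some patterns the sequence has a finite length independent of the number of constraints.

**Theorem 5.2** A convex cone with pattern \(\Gamma\) has a complete reducing sequence of length at most

(i) \(1\), if every block of \(\Gamma\) is finite;

(ii) \(2^\ell-1\), if no path of \(\Gamma\) has more than \(\ell\) vertices.

The same bounds therefore apply in Theorems 4.2 and 5.1.

**Proof.** The functional of Lemma 3.2 satisfies \(C\cap\ker p=C\cap(-C)\). This proves (i).

For (ii), the cone is the direct sum of its projections to the components of \(\Gamma\). Their sequences can be padded with zeros and added termwise. So it suffices to treat a connected graph with a vertex \(s\) such that every path starting at \(s\) has at most \(\ell\) vertices. We use induction on \(\ell\); the case \(\ell=1\) is one-dimensional.

Each component of \(I\setminus\{s\}\), rooted at a neighbour of \(s\), satisfies the hypothesis with \(\ell-1\). Put \(m=2^{\ell-1}-1\) and \(\pi=\pi_{I\setminus\{s\}}\). By induction, \(m\) functionals reduce \(C\) to a cone \(C'\) for which \(\pi C'\) is a subspace.

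If \(C'\cap\mathbb Re_s\) is a subspace, Lemma 2.1(ii) finishes the proof. Otherwise it is a half-line, and Lemma 2.1(i) gives a member of \((C')^*\) that is positive on its nonzero points. This functional reduces \(C'\) to a cone meeting \(\mathbb Re_s\) only in \(0\). Another \(m\) functionals make the projection a subspace again, and Lemma 2.1(ii) applies. The total is \(2m+1=2^\ell-1\). ∎

We have not determined all the patterns for which a finite bound exists.
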